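# Local GD for Two-Layer Linear Networks: Local Steps Can Block Feature Learning Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, Local Gradient Descent drives the logistic loss of a linear model to zero for every number $K$ of local steps. We show that one trainable hidden layer breaks this guarantee, and we determine exactly when. Consider a two-layer linear network whose head starts at zero. Local GD fits every federated dataset drawn from a separable set, for every $K$ and every initialization scale, **if and only if the initial features already separate that set**. If they do, the loss after $R$ rounds is $\widetilde O(1/(\eta KR))$, following a transient polylogarithmic in $K$. If they do not, there is a dataset that constant stepsize Local GD never separates, although, outside one degenerate case, GD fits it with the same stepsize and initialization. With Gaussian features in dimension $d$, the guarantee therefore holds exactly at widths $h\ge d$, while GD needs one neuron.

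## 1. Introduction

Federated training saves communication by letting each client take many gradient steps between averaging rounds. With heterogeneous clients, these steps can bias the limit point (Pathak & Wainwright, 2020). One might hope that the problem disappears when a single model fits every client.

For logistic regression, it does. Crawshaw et al. (2025a) proved that Local GD converges on separable data for every stepsize and communication interval. Heterogeneity creates instability, but the instability ends. They proposed two-layer networks as a next step. When both layers are trained, the algorithm may have to learn its features, which raises a new question:

> ***When Local GD must learn the features, is the harm from heterogeneity still temporary?***

**Contributions.** We answer this question for two-layer linear networks.

- If the initial features do not separate the data, the harm can be permanent. For *every* such pair of data and features, we construct clients on which Local GD fails forever (Theorem 4.1).
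- If the initial features separate the data, Local GD converges for every $K$, width, initialization scale and allocation of data (Theorem 4.2).

Together these give an exact criterion and an exact width threshold (Corollaries 4.3 and 4.4). In the worst case over clients, training both layers is guaranteed to succeed only when training the head alone would succeed.

**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states and explains the results, and Section 5 discusses their limits. Full proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the semidefinite order. The notation $\widetilde O$ hides logarithmic factors.

## 2. Related Work

**Separable Logistic Regression.** Wu et al. (2024) analyzed large stepsize GD through a split comparator and a gradient potential, and we use both tools. Cai et al. (2024) extended that analysis to two-layer networks on one machine. Crawshaw et al. (2025a,b) and Zhu et al. (2024) studied Local GD for linear models. Ji & Telgarsky (2019) proved convergence of centralized training for deep linear networks.

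**Local Steps for Neural Networks.** Huang et al. (2021) and Jian & Liu (2025) analyzed FedAvg for wide networks that stay near initialization. They show that large width helps, but give no necessary width. Peng et al. (2026) studied how heterogeneity makes federated low-rank updates differ from pooled ones.

The closest work is Collins et al. (2022). In multi-task linear regression, they showed that FedAvg learns a representation suited to client-specific heads, and that this representation stays at scale $\eta^{-1/2}$. There the effect is beneficial, and no single model fits all clients. We show that the same effect can permanently keep Local GD from a model that does fit them all.

**Techniques.** Our convergence proof follows the outline of the perceptron argument, which McDonald et al. (2010) combined with parameter averaging. We use the conservation law for adjacent layers (Du et al., 2018). The cone in Lemma A.5 modifies the light cone used for gradient flow by Wojtowytsch (2020), so that it is also preserved by discrete steps.

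## 3. Problem Setup

We absorb labels into inputs. Let $X$ be a finite subset of the unit ball of $\mathbb R^d$ that is *separable*: some $w$ has $\langle w,x\rangle>0$ for all $x\in X$. A *federated dataset on $X$* gives each of $M$ clients $n$ samples $x_i^m\in X$. Points of $X$ may be repeated or unused.

The network has parameters $\theta=(a,W)\in\mathbb R^h\times\mathbb R^{h\times d}$, with $\|\theta\|^2=\|a\|^2+\|W\|_F^2$. Its predictor is $\beta=W^\top a$, and its *margin* at $x$ is $\langle\beta,x\rangle$. We say that $W$ *separates* a set if some head $a$ makes all its margins positive.

With $\ell(z)=\log(1+e^{-z})$, define
$$F_m(\theta)=\frac1n\sum_i\ell(\langle\beta,x_i^m\rangle),\qquad G_m(\theta)=\frac1n\sum_i|\ell'(\langle\beta,x_i^m\rangle)|,$$
$$g_m(\beta)=\frac1n\sum_i|\ell'(\langle\beta,x_i^m\rangle)|\,x_i^m .$$
Let $F$ and $G$ be the averages of $F_m$ and $G_m$ over clients.

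**Algorithm (Local GD).** In round $r$, each client $m$ starts from $\theta_r$ and takes $K$ gradient steps
$$a^+=a+\eta Wg,\qquad W^+=W+\eta\,ag^\top,\qquad g=g_m(W^\top a).\tag{1}$$
The average of the resulting parameters is $\theta_{r+1}$. The case $K=1$ is GD.

## 4. Convergence Analysis

### 4.1 Statement of Results

**Theorem 4.1 (Permanent failure).** Suppose $\|W\|=1$ and $W$ does not separate $X$. For every $T\ge1$, there are a federated dataset on $X$ and constants $C,c>0$ with the following property. If $\theta_0=(0,\sigma W)$ and
$$\eta\sigma^2\le1,\qquad C/\sigma^2\le\eta K\le T,\tag{2}$$
then for every $r\ge0$, the matrix $W_r$ does not separate the dataset and $F(\theta_r)\ge c$. If $Wx\ne0$ for all $x\in X$, then also $\nabla F(\theta_0)\neq0$.

The initial smoothness is $O(\sigma^2)$, so the first condition in (2) is the classical stepsize restriction. For fixed large $\sigma$, the theorem covers all small $\eta$ with $K=\lceil1/\eta\rceil$. The failure is thus not an artifact of large steps.

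**Theorem 4.2 (Convergence).** Let $w$ be a unit vector with $\langle w,x_i^m\rangle\ge\gamma>0$ for all samples. Suppose some unit vector $\xi$ satisfies
$$W_0^\top\xi=u_0w,\qquad \langle a_0,\xi\rangle=b_0,\qquad u_0,b_0\ge0,\qquad\psi:=\max(u_0,b_0)>0.\tag{3}$$
Let $\eta\le\gamma^2/6$ and $K,R\ge1$, and set
$$\Lambda=\log(e+\eta KR),\qquad J=\log\frac{3(\|\theta_0\|^2+24\Lambda/\gamma)}{\psi^2},\qquad B=2\Big(\|\theta_0\|^2+\frac{24J\Lambda}\gamma\Big)e^{3\eta J/\gamma}.$$
If $\eta KR\ge24MnJ/\gamma$ and $R\ge12MBJ/\gamma$, then
$$\min_{r<R}F(\theta_r)\le\frac{12J}{\eta\gamma KR}.$$
If also $R\ge1728MB^2J/\gamma^2$, the same bound holds for $F(\theta_R)$. In particular, $F(\theta_R)\to0$.

When $a_0=0$, condition (3) says that $W_0$ separates the data. For fixed $\|\theta_0\|$ and $\psi$, we have $B=\widetilde O(1/\gamma)$. The two round requirements are then $\widetilde O(M/\gamma^2)$ and $\widetilde O(M/\gamma^4)$.

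**Corollary 4.3 (Exact criterion).** Let $\|W\|=1$ and $\theta_0=(0,\sigma W)$. The following are equivalent.

1. $W$ separates $X$.
2. For every federated dataset on $X$ and every $\sigma>0$, there is $\eta_0>0$ such that $F(\theta_r)\to0$ for all $\eta\le\eta_0$ and all $K$.

**Corollary 4.4 (Width threshold).** Let $\theta_0=(0,\sigma\Gamma)$, where $\Gamma$ has independent standard Gaussian entries.

1. If $h\ge d$, then almost surely $F(\theta_r)\to0$ for every federated dataset with margin $\gamma>0$, every $\sigma>0$, every $K$ and every $\eta\le\gamma^2/6$.
2. If $h<d$ and $0<\delta\le1/8$, there are a fixed separable dataset with $h+1$ clients and a constant $\sigma_0$ such that the following holds with probability at least $1-\delta$. For each $\sigma\ge\sigma_0$ and all sufficiently small $\eta$,
$$K=1\ \Longrightarrow\ F(\theta_r)\to0,\qquad K=\lceil1/\eta\rceil\ \Longrightarrow\ \inf_rF(\theta_r)\ge(1-\delta)\log2 .$$

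The zero predictor has loss $\log 2$, so in the last case training achieves almost nothing.

### 4.2 Proof Overview

**The Trap.** If $W$ does not separate $X$, some of the features $Wx_i$ form a simplex around the origin. Fitting the data requires moving the origin out through a facet. We assign clients to each facet. They mostly hold its vertices, and hold the opposite vertex with a small frequency.

Within a round, each client quickly fits its own head. The averaged feature update is then approximately a gradient step on the *personalized loss*
$$\Phi(W)=\frac1M\sum_m\min_aF_m(a,W).$$
For our clients, $\Phi$ is asymptotically an affine function of a $\chi^2$ divergence in the barycentric coordinates of the origin. Descending it pushes the origin back into the simplex.

**Why the Trap Lasts.** The approximation must hold for infinitely many rounds, while $W_r$ grows far beyond its initial scale. We control this through $Q=WW^\top-aa^\top$. Disagreement among local heads increases $Q$, and discrete local steps decrease it. These effects keep $W_r$ well conditioned and cap $\eta\|W_r\|^2$. The cap may lie above the classical stability threshold, so the local runs need a large stepsize analysis.

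**Convergence.** Under (3), one linear combination of neurons lies in a convex cone preserved by every client. A concave function on this cone grows exponentially in the accumulated gradient potential. The convex function $\|\theta\|^2$ grows more slowly. Both estimates survive averaging, and comparing them bounds the total potential.

### 4.3 Comparison to Single-Machine Case

GD needs no assumption on the quality of the initial features.

**Proposition 4.5.** On any separable dataset and at any width, if $a_0=0$ and $\nabla F(\theta_0)\ne0$, then GD satisfies $F(\theta_r)\to0$ for all sufficiently small constant $\eta$.

The gradient flow version is due to Ji & Telgarsky (2019). The proposition shows that the network in Theorem 4.1 is both expressive enough and trainable. The obstruction comes from the local steps.

## 5. Discussion

**Choice of Initialization.** Condition (3) also holds when $W_0=0$ and $a_0\ne0$, with $w$ the maximum margin classifier. Starting the first layer at zero therefore makes one neuron sufficient, whereas starting the head at zero requires $d$ Gaussian neurons.

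**Limitations.** Our results concern linear activations and a scalar output. The failure theorem is a worst-case statement over clients, and its dataset depends on $T$. It needs $\sigma$ to exceed a constant that is independent of $\eta$ but not explicit. We do not decide whether failure occurs from small initializations. The convergence theorem allows every $K$, but not every $\eta$.

**Future Extensions.** The personalized loss makes sense for any network with a linear head. It would be interesting to learn whether its local minima also trap deeper networks, and what replaces our criterion when there are several classes.

## Appendix A. Proofs of Main Results

We use the elementary bounds of Lemma B.1 throughout.

### A.1 Proof of Theorem 4.1

We first treat the case where $x_0,\dots,x_h$ form a basis of $\mathbb R^{h+1}$, with $h\ge1$. The general case is reduced to it at the end.

Let $\mathcal O$ be the open set of rank-$h$ matrices $Z\in\mathbb R^{h\times(h+1)}$ for which a positive probability vector $\lambda$ satisfies $\sum_i\lambda_iZx_i=0$. The vector $\lambda=\lambda(Z)$ is unique, smooth in $Z$, and invariant under scaling of $Z$. No matrix in $\mathcal O$ separates the $x_i$.

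Fix a rational positive probability vector $p$ and $\delta\in(0,1/8]$. Define
$$\chi(Z)=\sum_i\frac{(p_i-\lambda_i)^2}{\lambda_i}=\sum_i\frac{p_i^2}{\lambda_i}-1,\qquad\rho=\frac{\delta^2p_{\min}^2}2,\qquad\mathcal N=\{Z\in\mathcal O:\chi(Z)\le\rho\}.$$
On $\mathcal N$ we have $\lambda_i\ge p_i^2/2$, and hence
$$|1-p_i/\lambda_i|\le\sqrt{\rho/\lambda_i}\le\delta.\tag{4}$$

For rational $\varepsilon\in(0,1)$, define a federated dataset as follows. A fraction $p_m$ of the clients have *type* $m\in\{0,\dots,h\}$. Such a client holds $x_i$ with frequency
$$\pi_{m,m}=\varepsilon p_m,\qquad\pi_{m,i}=(1-\varepsilon p_m)/h\quad(i\ne m).$$
In this subsection $m$ indexes types. For vectors or matrices $Y_m$ with $p$-weighted mean $\bar Y$, write $\operatorname{Cov}(Y_m)=\sum_mp_m(Y_m-\bar Y)(Y_m-\bar Y)^\top$.

**Proposition A.1.** Given $T,\kappa_0\ge1$, for every sufficiently small $\varepsilon$ there is $C$ with the following property. Suppose that $a_0=0$, that $W_0\in\mathcal O$ has $\chi(W_0)\le\rho/4$ and singular values in $[\sigma/\kappa_0,\sigma]$, and that (2) holds. Then $W_r\in\mathcal N$ for all $r$.

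#### Local optima

For $Z\in\mathcal O$, the map $\alpha\mapsto f=(\langle\alpha,Zx_i\rangle)_i$ is a bijection from $\mathbb R^h$ onto $\lambda^\perp$. Therefore
$$\varphi_m(\alpha)=F_m(\alpha,Z)=\sum_i\pi_{m,i}\ell(f_i)$$
is coercive and has a positive definite Hessian. Its minimizer $\alpha_m^*$ is smooth in $Z$ by the implicit function theorem.

Let $\varphi_m^*$ be the minimum value, $\beta_m^*=Z^\top\alpha_m^*$ and $g_m^*=g_m(\beta_m^*)$. The function $\Phi=\sum_mp_m\varphi_m^*$ is smooth and scale invariant on $\mathcal O$, and
$$\nabla\Phi(Z)=-\sum_mp_m\,\alpha_m^*g_m^{*\top}.\tag{5}$$
Set $L=\log(1/\varepsilon)$, $S=\varepsilon^{-1/4}$ and $\widetilde\Phi=\Phi/(\varepsilon L)+\sum_mp_m^2-1$.

**Lemma A.2.** There is $A\ge1$, depending only on $p$ and the $x_i$, such that for small $\varepsilon$ and all $Z\in\mathcal N$:

- (a) $\|g_m^*\|\le2\varepsilon$, $\ \varphi_m^*+S\varepsilon\le1/(8S)$, and $|\widetilde\Phi-\chi|\le\rho/8$.
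- (b) All margins of $\sum_mp_m\beta_m^*$ lie in $[-L/7,L/7]$.
- (c) $A^{-1}L^2(ZZ^\top)^{-1}\preceq\operatorname{Cov}(\alpha_m^*)\preceq\sum_mp_m\alpha_m^*\alpha_m^{*\top}\preceq AL^2(ZZ^\top)^{-1}$.
- (d) If all margins of $\beta$ are at most $L/6$, then $\sum_mp_m\,g_m(\beta)g_m(\beta)^\top\succeq A^{-1}\varepsilon^{1/3}I$.

*Proof.* Implicit constants here depend only on $p$ and the $x_i$. Let $f^m$ be the margins of $\beta_m^*$. Optimality on $\lambda^\perp$ gives $\pi_{m,i}|\ell'(f_i^m)|=t\lambda_i$ for all $i$ and some $t>0$.

Taking $i=m$ gives $\|g_m^*\|\le t\le\varepsilon p_m/\lambda_m\le2\varepsilon$. Hence $f_i^m>0$ for $i\ne m$. This forces $f_m^m<0$, so $t\ge\varepsilon p_m/(2\lambda_m)$. Thus $t=\Theta(\varepsilon)$, and
$$f_i^m=L-\frac{L}{\lambda_m}\mathbf 1_{i=m}+O(1),\qquad\varphi_m^*=\varepsilon Lp_m\Big(\frac1{\lambda_m}-1\Big)+O(\varepsilon).$$
It follows that $\widetilde\Phi=\chi+O(1/L)$ and $\sum_mp_mf_i^m=L(1-p_i/\lambda_i)+O(1)$. With (4), this proves (a) and (b).

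For (c), fix $\zeta\in\mathbb R^h$ and let $y=Z^\top(ZZ^\top)^{-1}\zeta$. Then $\langle\zeta,\alpha_m^*\rangle=\langle y,\beta_m^*\rangle$ and $\|y\|^2=\zeta^\top(ZZ^\top)^{-1}\zeta$. The upper bound follows from $\|\beta_m^*\|=O(L)$. For the lower bound, write $y=\sum_iy_ix_i$, so that
$$\langle y,\beta_m^*\rangle=L\sum_iy_i-Ly_m/\lambda_m+O(\|y\|).$$
For every real $v$,
$$\sum_mp_m\Big(\frac{y_m}{\lambda_m}-v\Big)^2\ge\frac{p_{\min}}{h+1}\Big\|y-v\sum_i\lambda_ix_i\Big\|^2\ge\frac{p_{\min}}{h+1}\|y\|^2,$$
because $\sum_i\lambda_ix_i\in\ker Z$ is orthogonal to $y$. So $\langle y,\beta_m^*\rangle$ has variance $\Omega(L^2\|y\|^2)$.

For (d), we have $g_m(\beta)=\sum_i\pi_{m,i}|\ell'(f_i)|x_i$ with $|\ell'(f_i)|\ge\varepsilon^{1/6}/2$. The claim follows because the $x_i$ are a basis and $\pi$ tends to the invertible matrix $(\mathbf{11}^\top-I)/h$. ∎

#### Local training with frozen features

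**Lemma A.3.** Let $Z\in\mathcal N$ have norm $1$ and smallest singular value $\varsigma$, and let $\Pi$ project onto its row space. Let $0<\nu\le S$, and let $\bar\alpha_0$ have margins in $[-L/6,L/6]$. Define
$$\bar\alpha_{k+1}=\bar\alpha_k-\nu\nabla\varphi_m(\bar\alpha_k),\qquad\bar g_k=g_m(Z^\top\bar\alpha_k).$$

- (a) We have $\sum_k\nu\|\Pi\bar g_k\|^2\le C_\varepsilon/\varsigma^2$, with $C_\varepsilon$ independent of $Z,\nu,\bar\alpha_0$.
- (b) For each $\kappa$ there are $\mu,\tau_0>0$ such that the following holds uniformly over $\varsigma\ge1/\kappa$, $\nu$ and $\bar\alpha_0$. The iterates are bounded. The update map is $(1-\mu\nu)$-Lipschitz on the unit ball around $\alpha_m^*$. Finally, $\|\bar\alpha_k-\alpha_m^*\|\le1/2$ whenever $\nu k\ge\tau_0$.

*Proof.* Drop the subscript from $\varphi_m$ and $\alpha_m^*$. We use the split comparator of Wu et al. (2024). Let $v'$ have margin $S/2$ on each $x_i$ with $i\ne m$, and set $v=\alpha^*+v'$. With $q_i=\pi_{m,i}|\ell'(f_i)|$, every point satisfies
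$$2\langle\nabla\varphi,v'\rangle+\nu\|\nabla\varphi\|^2\le\Big(-S\sum_iq_i+\frac{Sq_m}{\lambda_m}\Big)+S\sum_iq_i\le2S\varepsilon .$$
Convexity then gives
$$\|\bar\alpha_{k+1}-v\|^2\le\|\bar\alpha_k-v\|^2-2\nu\big(\varphi(\bar\alpha_k)-\varphi^*-S\varepsilon\big).$$
Let $k_1$ be the first time at which $\varphi\le1/(4S)$. By Lemma A.2(a), the distance to $v$ decreases until then, and $\nu k_1\le4S\|\bar\alpha_0-v\|^2$. The margins of $\bar\alpha_0$, $\alpha^*$ and $v$ are $O(L+S)$, so their norms are $O(L+S)/\varsigma$.

When $\varphi\le1/(4S)$, the step has length at most $1/4$. Along it, the Hessian is at most $e^{1/4}/(4S)\le1/\nu$. So from time $k_1$ on, each step decreases $\varphi$ by at least $\frac\nu2\|\nabla\varphi\|^2$. Together with convexity, this gives
$$2\nu\big(\varphi(\bar\alpha_{k+1})-\varphi^*\big)\le\|\bar\alpha_k-\alpha^*\|^2-\|\bar\alpha_{k+1}-\alpha^*\|^2\qquad(k\ge k_1).\tag{6}$$
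The loss is $\frac14$-smooth as a function of $\beta$ in the row space, so $\|\Pi\bar g_k\|^2\le\frac12(\varphi(\bar\alpha_k)-\varphi^*)$. Summing (6), and using $\|\bar g_k\|\le1$ for $k\le k_1$, proves (a).

These estimates also prove boundedness in (b). On the unit ball around $\alpha^*$, the Hessian is at most $e\varphi^*\le1/S$. By compactness it is at least some uniform $\mu>0$. This gives the contraction, and gives $\varphi-\varphi^*\ge\mu/8$ outside the ball of radius $1/2$. Finally, (6) and monotonicity imply
$$\varphi(\bar\alpha_k)-\varphi^*\le\frac{\|\bar\alpha_{k_1}-\alpha^*\|^2}{2\nu(k-k_1)},$$
which provides $\tau_0$. ∎

#### The induction

Set
$$c_1=\frac{L^2}{4A},\qquad C_1=2AL^2,\qquad c_2=\frac{\varepsilon^{1/3}}A,\qquad C_2=4C_\varepsilon .$$
Fix $\varepsilon$ small enough that Lemma A.2 holds and
$$S\ge2,\qquad16T^2A^2\varepsilon^2\le1,\qquad4C_1\le c_2S^2.\tag{7}$$
The last condition can be met because $c_2S^2=\varepsilon^{-1/6}/A$. Next define
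$$\kappa^2=2\max\big(\kappa_0^2,\ \sqrt{3C_1/c_1},\ SC_2/c_1\big).$$
By Sard's theorem, $\widetilde\Phi$ has a regular value $c_*\in(\rho/2,2\rho/3)$.

Only $C$ remains to be chosen. From now on, $O(\cdot)$ may depend on all the constants just fixed, and $o(1)$ tends to zero as $C\to\infty$. Both are uniform in $r$, $W_0$ and all $(\eta,K,\sigma)$ satisfying (2). Note that $\sigma^2\ge C/T\to\infty$ and $\eta=o(1)$.

Let $y_r$ and $Y_r$ be the smallest and largest eigenvalues of $Q_r=W_rW_r^\top-a_ra_r^\top$. Set $y_*=c_1/(2C_2\eta)$ and $Y_*=S/(2\eta)$. We prove the following by induction on $r$:

- **(H1)** $W_r\in\mathcal N$ and $\widetilde\Phi(W_r)\le c_*$.
- **(H2)** All margins of $\beta_r$ lie in $[-L/6,L/6]$.
- **(H3)** $y_r^2\ge\min(\sigma^4/\kappa_0^4+c_1r,\ y_*^2)$ and $Y_r^2\le\min(\sigma^4+3C_1r,\ Y_*^2)$, with $y_r>0$.

All three hold at $r=0$. Assume them at round $r$.

By (H3) and $\eta\sigma^2\le1$, we have $y_r=\Omega(\sigma^2)$ and $Y_r/y_r\le\kappa^2/2$. By (H2), $\|a_r\|^2\le\|\beta_r\|^2/y_r=o(1)$. Hence
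$$Q_r\preceq W_rW_r^\top\preceq2Q_r.\tag{8}$$
Set $s=\|W_r\|$, $Z=W_r/s$, $\nu=\eta s^2$ and $\Delta=\eta K/s^2$. Then
$$\nu\le S,\qquad\varsigma:=\sigma_{\min}(Z)\ge1/\kappa,\qquad\nu K\to\infty,\qquad\Delta=o(1).$$
For a client of type $m$, let $\alpha_k$ be $s$ times its local head, and let $Z_k$ be its local feature matrix divided by $s$. The update (1) becomes
$$\alpha_{k+1}=\alpha_k+\nu Z_kg_k,\qquad Z_{k+1}=Z_k+\frac\Delta K\alpha_kg_k^\top,\qquad g_k=g_m(Z_k^\top\alpha_k).$$
Define $V_m=\sum_{k<K}(\alpha_{k+1}-\alpha_k)(\alpha_{k+1}-\alpha_k)^\top$.

**Lemma A.4.** We have $\alpha_K=\alpha_m^*+o(1)$ and $Z_K=Z+\Delta(\alpha_m^*g_m^{*\top}+o(1))$. Moreover,
$$\nu^2Zg_m(\beta_r)g_m(\beta_r)^\top Z^\top\ \preceq\ V_m\ \preceq\ 2C_\varepsilon\nu\varsigma^{-2}ZZ^\top+o(1)I.$$

*Proof.* Compare with the frozen run started at $\bar\alpha_0=\alpha_0$, and let $e_k=\|\alpha_k-\bar\alpha_k\|$. As long as $e_0,\dots,e_k\le1/2$, the heads are bounded, so $Z_k-Z=O(\Delta)$. The true step then differs by $O(\nu\Delta)$ from the frozen update map applied to $\alpha_k$. That map is globally $(1+\nu)$-Lipschitz, so Lemma A.3(b) gives
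$$e_{k+1}\le\begin{cases}(1+\nu)e_k+O(\nu\Delta),&\nu k<\tau_0,\\(1-\mu\nu)e_k+O(\nu\Delta),&\nu k\ge\tau_0.\end{cases}$$
Thus $e_{k+1}\le O(\Delta)\big((\tau_0+S)e^{\tau_0+S}+1/\mu\big)\le1/2$ for large $C$. By induction, $e_k=O(\Delta)$ throughout the round.

It follows that $\alpha_k-\alpha_m^*$ and $g_k-g_m^*$ are $O(e^{-\mu\nu k}+\Delta)$. This bound is $o(1)$ at $k=K$, and its average over $k<K$ is $O(1/(\nu K)+\Delta)=o(1)$. This proves the first two claims.

The lower bound on $V_m$ is its first summand. For the upper bound, use $Z_kg_k=Z\Pi\bar g_k+O(\Delta)$ and Lemma A.3(a). The remainder has order $K\nu^2\Delta^2=\eta^4K^3\le\eta T^3=o(1)$. ∎

**Proof of (H1) and (H2) at round $r+1$.** By Lemma A.4 and (5),
$$Z':=W_{r+1}/s=Z-\Delta\big(\nabla\Phi(Z)+o(1)\big).$$
The matrix $Z$ lies in the compact set $\mathcal K=\{Z\in\mathcal N:\|Z\|=1,\ \sigma_{\min}(Z)\ge1/\kappa\}\subset\mathcal O$. Also $\chi(Z)\le c_*+\rho/8<\rho$. So $Z'\in\mathcal N$ for large $C$, and
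$$\Phi(Z')=\Phi(Z)-\Delta\big(\|\nabla\Phi(Z)\|_F^2+o(1)\big).$$
Since $c_*$ is regular, $\|\nabla\Phi\|_F$ is bounded below on the part of $\mathcal K$ where $\widetilde\Phi$ lies in some fixed interval $[c_*-c',c_*]$. There, $\Phi$ decreases. If instead $\widetilde\Phi(Z)<c_*-c'$, a change of size $O(\Delta)$ cannot reach $c_*$. This proves (H1).

Lemma A.4 also gives $\beta_{r+1}=\sum_mp_m\beta_m^*+o(1)$. So (H2) follows from Lemma A.2(b).

**Proof of (H3) at round $r+1$.** A step (1) changes $WW^\top-aa^\top$ by exactly $\eta^2(\|g\|^2aa^\top-Wgg^\top W^\top)$. Averaging adds the covariance of the heads and subtracts that of the feature matrices. Therefore
$$s^2(Q_{r+1}-Q_r)=\operatorname{Cov}(\alpha_K)-s^4\operatorname{Cov}(Z_K)-\sum_mp_mV_m+O(\eta^2K),$$
where $\eta^2K=o(1)$. Since $s^2\Delta\le T$, Lemmas A.2 and A.4 and condition (7) give
$$s^4\operatorname{Cov}(Z_K)\preceq4T^2\varepsilon^2AL^2(ZZ^\top)^{-1}+o(1)I\preceq\frac{L^2}{4A}(ZZ^\top)^{-1}+o(1)I.$$
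Bound the other terms by Lemma A.2(c,d) and Lemma A.4. The $o(1)$ errors can be absorbed because $(ZZ^\top)^{-1}\succeq I$. With $P=W_rW_r^\top$, we obtain
$$2c_1P^{-1}-\frac{2C_\varepsilon\eta}{\lambda_{\min}(P)}P\ \preceq\ Q_{r+1}-Q_r\ \preceq\ C_1P^{-1}-c_2\eta^2P.$$
By (8),
$$Q_r+c_1Q_r^{-1}-\frac{C_2\eta}{y_r}Q_r\ \preceq\ Q_{r+1}\ \preceq\ Q_r+C_1Q_r^{-1}-c_2\eta^2Q_r.$$
Both bounds are scalar functions of $Q_r$. For large $C$, these functions are increasing at all arguments of size $\Omega(\sigma^2)$. Hence
$$y_{r+1}\ge y_r+\frac{c_1}{y_r}-C_2\eta,\qquad Y_{r+1}\le Y_r+\frac{C_1}{Y_r}-c_2\eta^2Y_r,$$
and both right-hand sides are increasing in the same range.

If $y_r\le y_*$, the first inequality gives $y_{r+1}\ge y_r+c_1/(2y_r)$, so $y_{r+1}^2\ge y_r^2+c_1$. If $y_r\ge y_*$, monotonicity gives $y_{r+1}\ge y_*$.

The second inequality gives $Y_{r+1}^2\le Y_r^2+3C_1$. By monotonicity and (7), it also gives
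$$Y_{r+1}\le Y_*+C_1/Y_*-c_2\eta^2Y_*\le Y_*.$$
This proves (H3) and completes the proof of Proposition A.1. ∎

#### Reduction of the general case

Since $W$ does not separate $X$, the separating hyperplane theorem gives $0\in\operatorname{conv}(WX)$. Choose a minimal set $x_0,\dots,x_k\in X$ with $\sum_i\lambda_iWx_i=0$ for a positive probability vector $\lambda$.

If $k=0$, use the dataset $\{x_0\}$. The iterates never move, and the loss is $\log2$.

Suppose $k\ge1$. The linear relation among the $Wx_i$ is unique up to scale, since a second relation could be used to remove a point. So $H=\operatorname{span}\{Wx_i\}$ has dimension $k$. A relation among the $x_i$ would have to be proportional to $\lambda$, which separability excludes. So the $x_i$ are a basis of their span $E$.

On data from $E$, Local GD keeps $a\in H$ and $WE\subseteq H$. It therefore coincides with Local GD for a width-$k$ network on $E$.

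Take $\delta=1/8$ and choose a rational $p$ close enough to $\lambda$ that $\chi\le\rho/4$. Also require $(1-p_i)/k\ne\lambda_i$ for some $i$. Apply Proposition A.1 with $1/\kappa_0$ equal to the smallest singular value of $W:E\to H$.

Let $\bar\pi_i=\sum_mp_m\pi_{m,i}$ be the pooled frequencies. The margins $f_i$ of $\beta_r$ satisfy $\sum_i\lambda_i(W_r)f_i=0$. Jensen's inequality gives
$$F(\theta_r)=\sum_i\bar\pi_i\ell(f_i)\ \ge\ \min_i\frac{\bar\pi_i}{\lambda_i(W_r)}\log2\ \ge\ \min_i\bar\pi_i\log2.\tag{9}$$
Finally, $\bar\pi_i\to(1-p_i)/k$ as $\varepsilon\to0$. So $\bar\pi\ne\lambda$ for small $\varepsilon$, and $\nabla_aF(\theta_0)=-\frac\sigma2\sum_i\bar\pi_iWx_i\ne0$. ∎

### A.2 Proof of Theorem 4.2

Write $b=\langle a,\xi\rangle$ and $W^\top\xi=uw+z$ with $z\perp w$. Define
$$\mathcal C=\{\theta:\|z\|\le b,\ \gamma\|z\|\le u\},\qquad\omega=\sqrt{b^2-\|z\|^2},\qquad\Psi=u+\omega.$$
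The set $\mathcal C$ is convex. On it, $\Psi$ is concave and $\Psi^2\le2\|\theta\|^2$. By (3), $\theta_0\in\mathcal C$ and $\Psi(\theta_0)\ge\psi$.

**Lemma A.5.** Let $\theta\in\mathcal C$ and $\tau=\eta G_m(\theta)$. A step of client $m$ gives $\theta^+\in\mathcal C$ and $\Psi(\theta^+)\ge e^{\gamma\tau/3}\Psi(\theta)$.

*Proof.* Write $\eta g=tw+v$ with $v\perp w$. Then $t\ge\gamma\tau$ and $\|v\|\le\tau\le\gamma^2/6$. The update is
$$b^+=b+\langle v,z\rangle+tu,\qquad u^+=u+tb,\qquad z^+=z+bv.$$
Hence $\gamma\|z^+\|\le u^+$. Let $b'=b+\langle v,z\rangle\ge5b/6$. Expanding gives
$$b'^2-\|z^+\|^2\ge\omega^2-\tau^2b^2=(1-\tau^2)\omega^2-\tau^2\|z\|^2.$$
Also $\tau^2\|z\|^2\le\tau^2bu/\gamma\le tbu/6$. Since $b^+=b'+tu$ and $b\ge\omega$,
$$(b^+)^2-\|z^+\|^2\ge(1-\tau^2)\omega^2+tu\omega+t^2u^2\ge\big((1-\tau^2)\omega+tu/2\big)^2.$$
As $b^+\ge0$, this proves $\theta^+\in\mathcal C$. Using $\tau^2\le t/2$, it also gives
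$$\Psi(\theta^+)\ge u+t\omega+(1-\tau^2)\omega+tu/2\ge(1+\gamma\tau/2)\Psi(\theta)\ge e^{\gamma\tau/3}\Psi(\theta).\qquad∎$$

Let $U_r^m$ be the sum of $\tau$ over the $K$ steps of client $m$ in round $r$.

**Lemma A.6.** We have $\sum_{r<R}\frac1M\sum_mU_r^m\le3J/\gamma$, and $\|\theta_r\|^2\le B$ for all $r\le R$.

*Proof.* Let $E_r=\prod_{s<r}\frac1M\sum_me^{\gamma U_s^m/3}\ge1$. Lemma A.5 and concavity give $\Psi(\theta_r)\ge\psi E_r$.

Every real $f$ satisfies $f|\ell'(f)|\le\Lambda|\ell'(f)|+e^{-\Lambda}$. So one step obeys
$$\|\theta^+\|^2\le(1+\tau^2)\|\theta\|^2+4\eta\langle g,\beta\rangle\le(1+\eta\tau)\|\theta\|^2+4\Lambda\tau+4\eta e^{-\Lambda}.$$
For $j\ge1$, set $N(\theta)=\|\theta\|^2+24j\Lambda/\gamma$ and $\vartheta=3\eta/\gamma+1/(2j)\le1$. Then
$$N(\theta^+)\le N(\theta)\exp\big(\vartheta\gamma\tau/3+\eta e^{-\Lambda}/6\big).$$
The function $N$ is convex, $x\mapsto x^\vartheta$ is concave, and $\eta KRe^{-\Lambda}\le1$. Hence
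$$N(\theta_r)\le e^{1/6}N(\theta_0)E_r^\vartheta\qquad(r\le R).\tag{10}$$
With $j=1$, we get $\psi^2E_r^2\le2N(\theta_r)\le3N(\theta_0)E_r$, so $E_r\le e^J$. Jensen's inequality gives the first claim. Since $J\ge\log3>1$, we may then take $j=J$ in (10), which gives the second. ∎

We next bound the movement within a round $r<R$. Each step moves $\theta$ by at most $\tau\|\theta\|$. So if the values $\tau$ accumulated by a client sum to $t\le1/(4B)$, its current iterate satisfies
$$\|\theta\|^2\le2B,\qquad\|\theta-\theta_r\|\le\sqrt{2B}\,t,\qquad\|\beta-\beta_r\|\le2Bt.\tag{11}$$

**Best iterate.** By Lemma A.6, some $r_0<R$ has $\frac1M\sum_mU_{r_0}^m\le3J/(\gamma R)$. Then every $U_{r_0}^m\le1/(4B)$. By (11), each $G_m$ stays above half its initial value during that round. Thus
$$G(\theta_{r_0})\le\frac{6J}{\eta\gamma KR}\le\frac1{4Mn}.$$
Lemma B.1(c) gives $F(\theta_{r_0})\le12J/(\eta\gamma KR)\le1/2$.

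**Last iterate.** Under the stronger assumption on $R$, round $r=r_0$ satisfies
$$F(\theta_r)\le\frac12,\qquad\eta KF(\theta_r)\le\frac{\gamma}{144MB^2}.\tag{12}$$
It suffices to show that (12) implies $F(\theta_{r+1})\le F(\theta_r)$ for $r<R$.

Set $U=\eta KG(\theta_r)$ and $D=4BMU\le\gamma/(36B)$. By induction over local steps using (11), each $G_m$ stays below $2G_m(\theta_r)$ and the accumulated $\tau$ stays below $2MU$. So every local iterate has $\|\beta-\beta_r\|\le D$ and $\|\theta-\theta_r\|\le D\sqrt B/2$. Lemma B.1(b) gives
$$\|\nabla F_m(\theta)-\nabla F_m(\theta_r)\|\le\big(e^D-1+D\big)\sqrt B\,G_m(\theta_r)\le3D\sqrt B\,G_m(\theta_r).$$
Therefore $\theta_{r+1}-\theta_r=-\eta K(\nabla F(\theta_r)+\zeta)$ with $\|\zeta\|\le\gamma G(\theta_r)/(12\sqrt B)$.

By Lemma B.1(d), $\|\beta_r\|\ge1/6$, so $\|a_r\|\ge1/(6\sqrt B)$. Considering only the gradient in $W$,
$$\|\nabla F(\theta_r)\|\ge\|a_r\|\,\gamma G(\theta_r)\ge2\|\zeta\|.$$
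On the segment from $\theta_r$ to $\theta_{r+1}$, the first two bounds in (11) hold with $t=2MU$ by convexity, and they imply the third. So $\|\nabla^2F\|\le6BG(\theta_r)$ there. Taylor's theorem gives
$$F(\theta_{r+1})-F(\theta_r)\le-\eta K\Big(\frac12-\frac{27}4BU\Big)\|\nabla F(\theta_r)\|^2\le0.$$
Finally, $J$ and $B$ are polylogarithmic in $R$. All hypotheses therefore hold for large $R$, and $F(\theta_R)\to0$. ∎

### A.3 Proof of Proposition 4.5

Consider gradient flow from $\theta_0$. Since $\nabla F(\theta_0)\ne0$, we have $F(\theta(t))\le F(\theta(1))<\log2$ for $t\ge1$. So $\|\beta\|$ is bounded away from zero. Since $\|W\|_F^2-\|a\|^2$ is conserved, $\|a\|$ is also bounded away from zero.

If $\gamma$ is the margin of the data, then $\dot F\le-\gamma^2\|a\|^2G^2$, so $\int G^2\,dt<\infty$. At some time $t_1$ we thus have $G<1/(2Mn)$, and all margins are positive.

GD converges to the flow on $[0,t_1]$ as $\eta\to0$. For small $\eta$, it therefore reaches a predictor whose normalized margin is at least some $\gamma'>0$ independent of $\eta$. Apply Theorem 4.2 from that point with $\xi=a/\|a\|$ and $w=\beta/\|\beta\|$. ∎

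### A.4 Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** If $W$ separates $X$, then (3) holds with a margin $\gamma$ independent of $\sigma$ and of the dataset. Theorem 4.2 applies with $\eta_0=\gamma^2/6$. Otherwise, apply Theorem 4.1 with $T=2$ and $\sigma^2=\max(C,1)$. For every $\eta\le\sigma^{-2}$, the choice $K=\lceil1/\eta\rceil$ satisfies (2). ∎

**Corollary 4.4.** If $h\ge d$, then $\Gamma$ has rank $d$ almost surely. So (3) holds for the maximum margin classifier of every separable dataset.

Suppose $h<d$. Let $z_0,\dots,z_h\in\mathbb R^h$ be the vertices of a centered regular simplex, each of norm $1/2$. Set $x_i=(z_i,t,0,\dots,0)$ with $0<t\le1/2$. These points are separable and form a basis of the first $h+1$ coordinates.

Write the first $h+1$ columns of $\Gamma$ as $(V,v)$, where $V$ is almost surely invertible. The relation $\sum_i\lambda_i\Gamma x_i=0$ becomes $\sum_i\lambda_iz_i=-tV^{-1}v$. So $\lambda$ tends to the uniform vector $p$ as $t\to0$.

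Choose $t$ and $\kappa_1$ so that, with probability at least $1-\delta$, the matrix $(V,v)$ lies in $\mathcal O$, has $\chi\le\rho/4$, and has singular values in $[1/\kappa_1,\kappa_1]$. Apply Proposition A.1 with one client of each type, $T=2$, $\kappa_0=\kappa_1^2$ and scale $\kappa_1\sigma$. Its conditions hold for large $\sigma$, small $\eta$ and $K=\lceil1/\eta\rceil$.

By symmetry $\bar\pi=p$, so (4) and (9) give $F(\theta_r)\ge(1-\delta)\log2$ for all $r$. Since $\nabla_aF(\theta_0)=-\sigma tv/2\ne0$ almost surely, Proposition 4.5 covers $K=1$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma B.1.**

- (a) We have $0<\ell''\le\min(1/4,|\ell'|)$ and $|\ell'|\le\min(1,\ell)$. Shifting the argument by $t$ changes $\ell$ and $|\ell'|$ by a factor of at most $e^{|t|}$.
- (b) We have $\|g_m\|\le G_m\le\min(1,F_m)$. The negative gradient $(Wg,ag^\top)$ is bilinear in $(g,\theta)$ and has norm at most $\|g\|\|\theta\|$. The map $\theta\mapsto\beta$ is $\varrho$-Lipschitz on the ball of radius $\varrho$, and $\|\nabla^2F\|\le(\|\theta\|^2+1)G$.
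- (c) If $G<1/(2Mn)$, then all margins are positive and $F\le2G$.
- (d) We have $\|\beta\|\ge\log2-F(\theta)$.

*Proof.* Let $q=|\ell'(z)|=1/(1+e^z)$. Then $\ell''=q(1-q)$ and $\ell=-\log(1-q)$. These identities give the bounds in (a), which in turn bound the logarithmic derivatives of $\ell$ and $q$ by one.

For (b), if $\|x\|\le1$, the function $\theta\mapsto a^\top Wx$ has gradient norm at most $\|\theta\|$ and Hessian norm at most one. Apply the chain rule and (a).

In (c), every sample has $q<1/2$. So its margin is positive and $-\log(1-q)\le2q$.

Part (d) holds because $\ell$ is 1-Lipschitz and $\ell(0)=\log2$. ∎
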